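\documentclass[12pt]{article}
\usepackage{enumerate,amsmath,amssymb}
\title{How accurate function differences must be\\ for acceleration without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand\e{{\bf e}}
\newcommand\g{{\bf g}}
\newcommand\p{{\bf p}}
\newcommand\w{{\bf w}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\z{{\bf z}}
\newcommand\bz{{\bf 0}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\Nv{N_{\rm val}}
\newcommand\Nd{N_{\rm diff}}
\DeclareMathOperator{\mar}{mar}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\square$\medskip}
\begin{document}
\maketitle

\begin{abstract}
Conjugate gradient methods corrected in the manner of Nemirovsky and Yudin
halve the residual in about $\sqrt\kappa$ iterations, where $\kappa$ is the
condition number. Their analysis needs only smoothness, star-convexity and
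quadratic growth. They depend, however, on differences of function values,
which are vulnerable to roundoff. We determine how accurate these
differences must be for any deterministic method, given exact gradients, to
attain the accelerated rate. All of the following bounds are stated up to
logarithmic factors.

If function values carry an error of $\eta$ times the starting residual,
the rate $\sqrt\kappa$ is attainable exactly when $\eta\lesssim1/\kappa$.
The optimal number of evaluations is $\sqrt\kappa+\sqrt\eta\,\kappa$ for all
$\eta\le\kappa^{-4/5}$. If instead divided differences are supplied with
precision $\eta$, the optimal number is $\sqrt\kappa+\eta\kappa$ for all
$\eta\le1$. Thus divided differences halve the number of correct digits
that acceleration requires.
\end{abstract}

\section{Conjugate gradient and function differences}

Linear conjugate gradient halves the residual of a convex quadratic with
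condition number $\kappa$ in $O(\sqrt\kappa)$ iterations. Its classical
nonlinear versions have no such guarantee. Karimi and Vavasis \cite{KV}
attributed the slow-down to a loss of independence among the search
directions. They recovered the iteration bound with a subspace optimization
adapted from Nemirovsky and Yudin \cite{NY}.

We start from two features of their paper. First, its main lemma invokes
convexity only between an iterate and the minimizer, so it applies to the
nonconvex functions known as star-convex. Second, its implementation needs
the quantities $f(\y)-f(\x)$ more accurately than subtraction delivers
them. The authors obtain them by the computational divided differences of
Reps and Rall \cite{RR}, and recommend that technique for wider use; see
also \cite{V}.

For convex functions this need for accuracy can be avoided by changing the
algorithm, since Nesterov's method \cite{N} uses no function values when
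the parameters are known. We show that for star-convex functions no
deterministic algorithm avoids it, and we find the precision required.

Let $\Nv$ be the optimal number of evaluations for halving the residual
when gradients are exact and function values have precision $\eta$. Let
$\Nd$ be the same number when divided differences have precision $\eta$.
(Section~\ref{sec:upper} gives the definitions.) Omitting powers of
$\ln\kappa$, we prove that for $0\le\eta\le1$,
\begin{gather}
\max\left\{\sqrt\kappa,\ \min\{\sqrt\eta\,\kappa,\ \kappa^{3/5}\},\
\eta\kappa\right\}\ \lesssim\ \Nv\ \lesssim\ \sqrt\kappa+\sqrt\eta\,\kappa,
\label{mainval}\\
\Nd\ \asymp\ \sqrt\kappa+\eta\kappa.\label{maindiff}
\end{gather}
The principal result is the middle term on the left of \eqref{mainval}. An
accelerated iteration removes a fraction $\kappa^{-1/2}$ of the residual,
so one might expect values of precision $\kappa^{-1/2}$ to be enough. In
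fact about $\kappa^{3/5}$ evaluations or more are then necessary. The values
must resolve a fraction $1/\kappa$ of the residual, which is the progress
guaranteed by one step of steepest descent.

Section~\ref{sec:upper} proves the upper bounds. In Section~\ref{sec:hide}
we show that a small perturbation of $f$ can give a deterministic method a
false slope at every query, as long as the queries are not crowded
together. Section~\ref{sec:block} deals with crowded queries, and
Section~\ref{sec:assemble} assembles the lower bounds. The consequences for
divided differences are drawn in Section~\ref{sec:divdiff}.

Accelerated iteration bounds for star-convex and more general functions,
with exact low-dimensional searches, appear in Guminov and Gasnikov
\cite{GG} and Nesterov et al.\ \cite{NGGD}. Hinder, Sidford and Sohoni
\cite{HSS} replaced the exact search by bisection and bounded the number of
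evaluations, which settles the case $\eta=0$ up to a logarithm. Our upper
bounds adapt their approach. Wang and Wibisono \cite{WW} showed that a
randomized method can accelerate with no function values, so the
restriction to deterministic methods is essential. Hermant et al.\
\cite{HADR} dispense with the search under an additional lower bound on the
curvature. Inexact oracles are studied by Devolder, Glineur and Nesterov
\cite{DGN} and surveyed by Berahas, Cao and Scheinberg \cite{BCS}. We know
of no earlier determination of the precision that acceleration requires of
function values when gradients are exact.

The lower bound borrows several ideas. Hiding an increase of $f$ between
queries is the device by which Chewi, Bubeck and Salim \cite{CBS} and
Jordan et al.\ \cite{JKLSZ} show that function values matter for finding
stationary points deterministically. Our chain of coordinates is a version
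of that of Carmon et al.\ \cite{CDHS}. Choosing directions adaptively goes
back to \cite{NY}, and smoothing a maximum of simple functions is as in
Guzm\'an and Nemirovski \cite{GN}. The proof of Lemma~\ref{lem:hide}
imitates Rockafellar's construction of a potential from a cyclically
monotone map \cite[Theorem 24.8]{R}.

\section{An analysis of acceleration with inexact differences}
\label{sec:upper}

Let $f$ be differentiable on $\mathbb R^d$ with minimizer $\x^*$, and write
$v_f(\x)=f(\x)-f(\x^*)$ for the residual. We call $f$ {\em admissible with
parameters $(L,l,v)$} if $v_f(\bz)\le v$ and, for all $\x$ and $\y$,
\begin{enumerate}[(a)]
\item $\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$,
\item $\langle\nabla f(\x),\x-\x^*\rangle\ge v_f(\x)$,
\item $v_f(\x)\ge\frac l2\|\x-\x^*\|^2$.
\end{enumerate}
These correspond to the three properties behind Lemma 1 of \cite{KV}.
Property (b) is star-convexity. Throughout, $\kappa=L/l\ge2$ and
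$0\le\eta\le1$.

A query at $\x$ returns $\nabla f(\x)$ exactly, together with one of the
following.
\begin{itemize}
\item The {\em value oracle} returns $f(\x)$ with error at most $\eta v$.
\item The {\em difference oracle} returns $f(\x)-f(\x')$, for each earlier
query $\x'$, with error at most $\eta\sqrt{Lv}\,\|\x-\x'\|$.
\end{itemize}
The errors are otherwise arbitrary. On the initial level set, residuals are
at most $v$ and slopes are at most $\sqrt{2Lv}$. So in each case $\eta$
measures the error against the natural size of the quantity returned.

We define $\Nv(\kappa,\eta)$ and $\Nd(\kappa,\eta)$, for the two oracles
respectively, as the least $N$ with the following property. In every
dimension there is a deterministic method that knows $L,l,v,\eta$ and that,
for every admissible $f$, has a point with $v_f\le v/2$ among its first $N$
queries. By scaling $f$ and $\x$, these numbers depend only on $\kappa$ and
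$\eta$.

In this section we scale so that $L=v=1$. Then $\|\x^*\|^2\le2\kappa$ by
(c). Fix a tolerance $\gamma\in[\kappa^{-1/2},1/8]$ and put
$\alpha=1/(8\gamma)$, so that $1\le\alpha\le\sqrt\kappa/8$. Start from
$\x^0=\z^0=\bz$. At iteration $t$, let
$$\phi_t(\y)=f(\y)+\frac{\|\y-\z^t\|^2}{4\alpha^2},$$
and search the segment from $\x^t$ to $\z^t$ for a point $\y^t$ with
\begin{equation}\label{search}
\phi_t(\y^t)\le\phi_t(\x^t)+\gamma^2,\qquad
\langle\nabla\phi_t(\y^t),\y^t-\z^t\rangle\le\gamma\|\y^t-\z^t\|+\gamma^2.
\end{equation}
Then set $\g^t=\nabla f(\y^t)$, $\x^{t+1}=\y^t-\g^t$ and
$\z^{t+1}=\z^t-\alpha\g^t$.

\begin{lemma}\label{lem:iter}
Let $T=\lceil20\kappa/\alpha\rceil$. If $t\le T$ and \eqref{search} holds at
all iterations before $t$, then $\|\x^t-\z^t\|\le2\sqrt\kappa$. If it holds
for all $t<T$, then $\min_{t<T}v_f(\y^t)\le1/4$.
\end{lemma}

\noindent{\bf Remark.} The second inequality of \eqref{search} says that the
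new gradient is not too strongly correlated with the earlier ones, as do
the independence tests of \cite{KV}. The quadratic term in $\phi_t$ keeps
the error $\gamma$ in the slope from being multiplied by a long distance.
\medskip

\begin{proof}
By \eqref{search},
$$\langle\g^t,\y^t-\z^t\rangle\le\gamma^2+\gamma\|\y^t-\z^t\|
-\frac{\|\y^t-\z^t\|^2}{2\alpha^2}\le\gamma^2+\frac{\alpha^2\gamma^2}2
\le\frac1{32}.$$
Let $P_t=\phi_t(\x^t)-f(\x^*)\ge0$, so $P_0\le1$. We have
$f(\x^{t+1})\le f(\y^t)-\|\g^t\|^2/2$ by (a), and
$\x^{t+1}-\z^{t+1}=\y^t-\z^t+(\alpha-1)\g^t$. Hence
$$P_{t+1}\le P_t+\gamma^2+\frac1{64\alpha}-\frac{\|\g^t\|^2}4
\le P_t+\frac1{32\alpha}-\frac{\|\g^t\|^2}4.$$
This gives $\|\x^t-\z^t\|^2\le4\alpha^2(1+T/(32\alpha))\le4\kappa$. It also
gives $\sum_{t<T}\|\g^t\|^2\le4+T/(8\alpha)$. By (b),
$$v_f(\y^t)\le\frac1{32}+\langle\g^t,\z^t-\x^*\rangle
=\frac1{32}+\frac{\|\z^t-\x^*\|^2-\|\z^{t+1}-\x^*\|^2}{2\alpha}
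+\frac\alpha2\|\g^t\|^2.$$
The average of the right-hand side over $t<T$ is at most
$3/32+(\kappa/\alpha+2\alpha)/T\le1/4$.
\end{proof}

\begin{theorem}\label{thm:upper}
We have
$$\Nv=O\left((\sqrt\kappa+\sqrt\eta\,\kappa)\ln\kappa\right),\qquad
\Nd=O\left((\sqrt\kappa+\eta\kappa)\ln^2\kappa\right).$$
\end{theorem}

\begin{proof}
Let $J=\lceil\log_2(4\kappa)\rceil$. Take
$\gamma=\max\{3\sqrt\eta,\kappa^{-1/2}\}$ for the value oracle and
$\gamma=\max\{4(J+1)\eta,\kappa^{-1/2}\}$ for the difference oracle. It
suffices to use $O(J\gamma\kappa)$ queries.

If $\gamma>1/8$, use steepest descent with unit step. By (b), $v_f(\x^t)$ is
at most $\frac12(\|\x^t-\x^*\|^2-\|\x^{t+1}-\x^*\|^2+\|\g^t\|^2)$. By (a),
the residuals therefore sum to at most $\kappa+1$, and $O(\kappa)$ queries
suffice.

Otherwise, by Lemma~\ref{lem:iter}, we need only achieve \eqref{search}
with $O(J)$ queries on a segment of length $0<\ell\le2\sqrt\kappa$. Write
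$\phi$ for $\phi_t$ as a function of arc length from $\x^t$. Its derivative
is 2-Lipschitz, so
\begin{equation}\label{slope}
\phi'(p)\ge\frac{\phi(q)-\phi(p)}{q-p}-(q-p)\qquad(p<q).
\end{equation}
Note that $\phi'(p)\ge-\gamma$ implies the second inequality of
\eqref{search}.

The value oracle gives estimates $\tilde\phi$ with error at most
$\gamma^2/9$. If $\tilde\phi(\ell)\le\tilde\phi(0)$, return $\z^t$.
Otherwise bisect $[p,q]=[0,\ell]$, keeping
$\tilde\phi(p)\le\tilde\phi(0)<\tilde\phi(q)$, until $q-p\le2\gamma/3$, and
return $p$. The first inequality of \eqref{search} holds. If a bisection
took place, then $q-p>\gamma/3$ and \eqref{slope} gives
$\phi'(p)\ge-\gamma$. If none did, it gives
$-\ell\phi'(0)\le2\gamma^2/9+\ell^2\le\gamma^2$, which also suffices.

The difference oracle gives slopes of chords with error at most $\eta$. If
the estimate for $[0,\ell]$ is at most $-\eta$, return $\z^t$. Otherwise we
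bisect so that, after $j$ steps, $\phi(p)\le\phi(0)$ and the chord over
$[p,q]$ has slope at least $-(2j+2)\eta$. Keep the left half if its
estimated slope is at least $-(2j+3)\eta$. If not, its true slope is less
than $-(2j+2)\eta$, so the right half has both properties. After $J$ steps
$q-p\le\gamma/2$, and \eqref{slope} gives $\phi'(p)\ge-\gamma$.
\end{proof}

Our definition does not ask the method to recognize its good query. With
the value oracle and $\eta\le1/8$ this method can do so, since the query
with the least reported value has residual at most $1/2$.

\section{Hiding a slope}\label{sec:hide}

We first build a nonsmooth function and smooth it at the end. A
{\em max-function} is a maximum $F$ of finitely many continuously
differentiable functions, and $\partial F(\x)$ is the convex hull of the
gradients of those active at $\x$. Equivalently, $\g\in\partial F(\x)$ if
and only if $F(\x')\ge F(\x)+\langle\g,\x'-\x\rangle-o(\|\x'-\x\|)$. Sums of
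max-functions are max-functions, their subdifferentials add, and
\begin{equation}\label{touch}
F\ge F_1\ \text{ and }\ F(\x)=F_1(\x)\quad\Longrightarrow\quad
\partial F_1(\x)\subset\partial F(\x).
\end{equation}
We call $F$ {\em $M$-semiconvex} if $F+\frac M2\|\cdot\|^2$ is convex. This
property is local and is preserved by maxima.

\begin{lemma}\label{lem:hide}
Let $\sigma>0$, let $k\ge1$ be an integer, and put $r=16k\sigma$. Suppose a
positive function $\omega$ and a vector field $\bxi$ satisfy
\begin{gather*}
\|\bxi(\x)\|\le\sigma\omega(\x),\qquad \omega(\x')\le2\omega(\x),\\
\|\bxi(\x')-\bxi(\x)\|\le\sigma\omega(\x)\|\x'-\x\|/r
\end{gather*}
whenever $\|\x'-\x\|\le r$. Let $Z$ be a finite set having at most $k$
points within distance $r$ of any one of its points. Then there is a
max-function $E$ such that:
\begin{enumerate}[(i)]
\item $\bxi(\z)\in\partial E(\z)$ for all $\z\in Z$;
\item $0\le E\le8k\sigma^2\omega$, and $E=0$ wherever $\bxi=\bz$;
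\item $E$ is $2\omega(\x)$-semiconvex near each $\x$. Every element of
$\partial E(\x)$ has norm at most $34\sigma\omega(\x)$ and lies in the span
of the vectors $\x-\z$ and $\bxi(\z)$, $\z\in Z$.
\end{enumerate}
\end{lemma}

\noindent{\bf Remark.} The field $\bxi$ need not be a gradient. Thus a
perturbation of size $\eta$ can show a false slope $\sigma$ to about
$\eta/\sigma^2$ queries in each neighborhood. The weight $\omega$ will let
us add many such perturbations without accumulating curvature.
\medskip

\begin{proof}
Let $h(t)=t^2/2$ for $0\le t\le16\sigma$, continued linearly with slope
$16\sigma$. Put
$$c(\z,\x)=\langle\bxi(\z),\x-\z\rangle-\omega(\z)h(\|\x-\z\|).$$
A {\em path to $\x$} consists of distinct points $\z^1,\dots,\z^j\in Z$,
$j\ge1$, followed by $\z^{j+1}=\x$. Its {\em gain} is
$\sum_ic(\z^i,\z^{i+1})$. It is {\em closed} if $\x=\z^1$, and {\em local}
if $\z^1,\dots,\z^j$ all lie within $r$ of $\z^1$.

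Consider a local path of length $\ell$, and let $\omega_1=\omega(\z^1)$. It
has at most $k$ steps, so by convexity of $h$ its gain is at most
$\omega_1\left(2\sigma\ell-\frac k2h(\ell/k)\right)$. If $\ell\ge r$, this is
at most $-2\sigma\ell\omega_1\le-32k\sigma^2\omega_1$. If $\ell<r$, it equals
$$\omega_1\left(2\sigma\ell-\frac{\ell^2}{4k}\right)\le4k\sigma^2\omega_1
\le8k\sigma^2\omega(\x).$$
Suppose further that $\ell<r$ and that the path is closed or
$\bxi(\x)=\bz$. Then replacing each $\bxi(\z^i)$ by $\bxi(\z^i)-\bxi(\x)$
does not change the sum of the linear terms. That sum is therefore at most
$2\sigma\omega_1\ell^2/r=\omega_1\ell^2/(8k)$, and the gain is at most 0.

Cut an arbitrary path into local ones, starting a new part at the first
$\z^i$ farther than $r$ from the start of the current part. Every part but
the last has length at least $r$, and hence negative gain. So every path
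to $\x$ has gain at most $8k\sigma^2\omega(\x)$, and at most 0 if
$\bxi(\x)=\bz$. Closed paths also have gain at most 0: if there are several
parts, the first contributes at most $-32k\sigma^2\omega(\x)$.

Let $E(\x)$ be the maximum of 0 and the gains of all paths to $\x$. We have
proved (ii). Deleting a closed part of a path does not lower its gain, so
$E(\x)\ge E(\z)+c(\z,\x)$ for $\z\in Z$. By \eqref{touch} this gives (i).
Finally, a path active at $\x$ has nonnegative gain, so its last part has
length less than $r$. Its last point $\z\in Z$ thus has
$\omega(\z)\le2\omega(\x)$. Its gain, as a function of the endpoint, is a
constant plus $c(\z,\cdot)$. This function is $\omega(\z)$-semiconvex and
has gradient of norm at most $17\sigma\omega(\z)$, lying in the stated
span. This gives (iii).
\end{proof}

\section{Answering one block of queries}\label{sec:block}

The function in this section rises along a coordinate $u$ that leads toward
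the minimizer. Lemma~\ref{lem:hide} hides the rise from the gradients until
$k$ queries fall close together. After that the method can find the rise,
and (b) must be saved by a descent in another direction. That descent has
to be present beforehand, since the gradient cannot change abruptly between
nearby queries.

We therefore add a chain of coordinates $w_1,\dots,w_n$, one of which is
always descending steeply. Only when $k$ queries have gathered at some link
of the chain do we commit to placing the minimizer far along the
corresponding coordinate. Thus $n$ queries force only $n/k$ commitments.
This saving is the source of the term $\sqrt\eta\,\kappa$.

From now on $\Lambda=C_0\ln\kappa$ and $\delta=1/\Lambda$, where $C_0$ is a
sufficiently large absolute constant. Constants implied by $O(\cdot)$ are
absolute and independent of $C_0$. Fix a $C^\infty$ function $\theta$ that
equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $\theta'>0$ on
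$(0,1)$.

A block has a size $n\le\kappa$, an integer capacity $k\ge0$ and a slope
$\sigma>0$. Let $K=\lfloor n/k\rfloor$ if $k\ge1$, and $K=n$ if $k=0$. We
require
\begin{equation}\label{param}
\sigma^{-2}\ge\Lambda^7\left(k+nK+nk\sqrt K\right).
\end{equation}
Put $m=\delta/\sigma$, $s=\Lambda^2\sigma\sqrt K$ and
$D=\Lambda^2k\sigma+\Lambda s$. Since $k+K\ge1$, we obtain
\begin{equation}\label{scales}
\sigma\le\delta^3,\qquad k\sigma^2\le\delta^7,\qquad m\ge\Lambda^2,\qquad
D\ge\Lambda^2\sigma,\qquad nsD\le\delta^2.
\end{equation}

The variables are $u\in\mathbb R$ and $\w\in\mathbb R^n$. We use the
convention $w_0=+\infty$, and subscripts $\pm$ denote positive and negative
parts. Define
\begin{align*}
\rho(u)&=\delta\,\theta(2u/m-1),\\
\Gamma(\w)&=sD\sum_{i=1}^n\left[1-\theta\left(\frac{2w_{i-1}}D-1\right)
\theta\left(\frac{w_i+2D}{8D}\right)\right],\\
G_0(u,\w)&=\rho(u)+\theta(4u/m-1)\Gamma(\w)+\tfrac12\|\w_-\|^2
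+\tfrac12(\|\w\|-m)_+^2.
\end{align*}
Then $0\le\rho'=O(\sigma)$ and $0\le\Gamma\le\delta^2$. Each partial
derivative $\partial_i\Gamma$ lies in $[-O(s),0]$ and vanishes for
$w_i\ge6D$. The $i$th {\em gate} is
$$\chi_i(\w)=\theta(w_{i-1}/D-1)\,\theta(5-w_i/D).$$
There is an absolute constant $c>0$ such that
\begin{equation}\label{steep}
\chi_i(\w)>0\quad\Longrightarrow\quad
\partial_i\left(\Gamma+\tfrac12\|\w_-\|^2\right)\le-cs.
\end{equation}
Indeed, $\chi_i>0$ means $w_{i-1}>D$ and $w_i<5D$. The $i$th term of
$\Gamma$ supplies the bound if $w_i\ge-D$, and the quadratic term supplies
it otherwise.

We shall select gates $i_1,i_2,\dots$ as the queries arrive. Put
\begin{gather*}
a_i=\exp(\Lambda(\chi_i-1)),\qquad S_j=a_{i_1}+\dots+a_{i_j},\qquad S_0=0,\\
W_j=\theta(2-2S_j),\qquad \bxi_j(u,\w)=-W_j(\w)\rho'(u)\,\e_u,
\end{gather*}
where $\e_u$ is the unit vector of $u$. If one of the first $j$ selected
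gates equals 1 at $\w$, then $W_j(\w)=0$. If all of them vanish at $\w$,
then $S_j\le ne^{-\Lambda}<1/2$, so $W_j=1$ near $\w$. After $j$ selections,
the {\em current} function and field are
$$G=G_0+E_1+\dots+E_j,\qquad \bxi=\bxi_j,$$
with $E_1,E_2,\dots$ defined below. Answers will be taken from
$\partial G+\bxi$, so the field cancels the slope of $\rho$ wherever
$W_j=1$.

The block receives $n$ points $(u,\w)$, one at a time. We assume that
\begin{equation}\label{order}
\text{the $q$th point has $w_q\le D/2$ and $w_i=0$ for all $i>q$.}
\end{equation}
A received point is {\em live} if no selected gate equals 1 there. For
$k\ge1$ the rule is as follows. After each point, if some gate equals 1 at
$k$ live points, select one such gate as the next $i_j$. Let $E_j$ be given
by Lemma~\ref{lem:hide} for the field $\bxi_{j-1}-\bxi_j$, the points that
were live just before the selection, and the weight $C_1\omega_j$. Here
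$C_1$ is an absolute constant and
$$\omega_j=\frac1{1+S_{j-1}}-\frac1{1+S_j}
=\frac{a_{i_j}}{(1+S_{j-1})(1+S_j)}.$$
After the last point, let $W$ be the final $W_j$. Let $E_*$ be given by
Lemma~\ref{lem:hide} for the current field, the remaining live points and
the constant weight $C_1$. For $k=0$, we instead select every gate at the
outset and take all $E_j$ and $E_*$ to be zero.

The {\em completed} function has one more variable $b$:
\begin{gather*}
\hat G(u,\w,b)=G(u,\w)-\rho(u)+\rho(u-b)+E_*(u-b,\w)+B+\tfrac12b_-^2,\\
B=(1-W(\w))\,\rho'(u)\,\sigma\tanh(b/\sigma).
\end{gather*}
The {\em center} of the block is the point with $u^*=b^*=6/\sigma$, with
$w_i^*=\Lambda/s$ for selected gates, and with $w_i^*=0$ for the others.
We measure star-convexity about a center $\x^*$ by the {\em margin}
$$\mar F(\x)=\min_{\g\in\partial F(\x)}\langle\g,\x-\x^*\rangle-F(\x).$$
Margins add, and the margin of a maximum is at least the least margin of
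its terms. Finally, let $\psi(u)=-\theta(4u/m)$.

\begin{lemma}\label{lem:block}
Under \eqref{param} and \eqref{order}, the construction is well defined and
has the following properties.
\begin{enumerate}[(i)]
\item The functions $E_j,E_*$ are nonnegative. Any sum of distinct ones is
$O(k\sigma^2)$ and is $O(\sigma)$-Lipschitz.
\item $G$ and $\hat G$ are $O(1)$-semiconvex, and $\bxi$ is $1$-Lipschitz.
We have $\hat G(u,\w,0)=G+E_*\ge G\ge\rho$. At the origin, $\bxi$, $G$,
$\hat G$, $\nabla G$ and $\nabla\hat G$ vanish.
\item If $\g\in\partial G+\bxi$ at a point when it is received, then this
remains true after each selection, and $(\g,0)\in\partial\hat G$ at that
point with $b=0$.
\item The center has squared norm at most $73/\sigma^2$. Everywhere,
$\mar\hat G\ge-O(\delta)$ and $\mar(\hat G+\psi)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a received point, let $i$ be the first index with $w_i<3D$; it exists by
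\eqref{order}. Then $\chi_i=1$ on the ball of radius $D$ about the point.
In particular, no point is live when $k=0$.

Let $k\ge1$. By induction, after each application of the rule every gate
equals 1 at fewer than $k$ live points. Indeed, a new point raises each
count by at most one, and any selection ends the life of that point. So the
counts never exceed $k$. Since $D\ge16k\sigma$, the live points always
satisfy the hypothesis on $Z$ in Lemma~\ref{lem:hide}. Each selection ends
$k$ lives, so at most $K$ gates are selected. This gives
$\|\w^*\|\le m$ for every $k\ge0$, and with it the bound on the center.

We next check the hypotheses on the fields. The gradients of $\ln a_i$ and
$\ln(1+S_j)$ are $O(\Lambda/D)$, and hence so is that of $\ln\omega_j$. The
function $W_{j-1}-W_j$ and its gradient vanish where $S_{j-1}\ge1$.
Elsewhere $a_{i_j}\le6\omega_j$, so the bounds on $\theta'$ and $\theta''$
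give
$$W_{j-1}-W_j=O(\omega_j),\qquad
\nabla(W_{j-1}-W_j)=O(\omega_j\Lambda/D).$$
Likewise $\nabla W_j=O(\Lambda/D)$ and $\nabla^2W_j=O(\Lambda^2/D^2)$, while
$\rho''=O(\sigma/m)$. For $k\ge1$, both $\Lambda/D$ and $1/m$ are at most
$\delta/(k\sigma)$. So all the hypotheses of Lemma~\ref{lem:hide} hold for
a suitable $C_1$ and large $C_0$. For every $k$, the derivative of $\bxi$ is
$O(\sigma\Lambda/D+\sigma/m)=O(\delta)$.

Since $\sum_j\omega_j\le1$, Lemma~\ref{lem:hide} gives (i), and shows that
$\sum_jE_j$ and $E_*$ are $O(1)$-semiconvex. The Hessian of $\Gamma$ is
tridiagonal with entries $O(s/D)$, and $\|\nabla\Gamma\|=O(s\sqrt n)=O(1)$.
So $G_0$ is $O(1)$-semiconvex. By \eqref{scales}, the term $B$, its
gradient and its Hessian are $O(\sigma^2)$, $O(\sigma)$ and $O(1)$. The
functions $E_j$ and $E_*$ vanish wherever $\rho'$ does, in particular near
the origin. This proves (ii).

At every received point, $\bxi_{j-1}-\bxi_j\in\partial E_j$ for each later
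selection $j$. If the point was live, this is Lemma~\ref{lem:hide}(i). If
not, the field vanishes there and $E_j$ attains its minimum 0. In the same
way the final field belongs to $\partial E_*$. The resulting subgradient of
$\hat G$ at $b=0$ has $b$-component $-\rho'+W\rho'+(1-W)\rho'=0$. This
proves (iii).

For (iv), put $t=(\|\w\|-m)_+$, so that $\|\w-\w^*\|\le2m+t$. We split
$\hat G$ into four groups of terms.
\begin{enumerate}
\item The terms $\frac12t^2+\frac12b_-^2$ are half squared distances to
convex sets containing the center. Their margin is at least their value.

\item The terms $\rho(u-b)+E_*(u-b,\w)$ vanish for $u-b<m/2$ and equal
$\delta$ for $u-b>m$. They are $O(\sigma)$-Lipschitz and $O(\delta)$ in
size. Because $u^*-b^*=0$, their margin is at least $-O(\delta+\sigma t)$.

\item The terms $\theta(4u/m-1)\Gamma+\frac12\|\w_-\|^2$ have nonnegative
margin for $u<m/4$. In general, the derivative in $u$ contributes at least
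$-O(\delta^2u^*/m)=-O(\delta)$. Also
$\langle\nabla\Gamma,\w\rangle-\Gamma\ge-O(nsD)$, and the corresponding
expression for $\frac12\|\w_-\|^2$ is nonnegative. What remains is the
inner product of the gradient with $-\w^*$, a sum of nonnegative terms. So
the margin is at least $-O(\delta)$. By \eqref{steep}, it is at least
$c\Lambda-O(\delta)$ if $u\ge m/2$ and a selected gate is positive.

\item The terms $\sum_jE_j+B$ vanish near the point unless
$m/2\le u\le m$ and a selected gate is positive. In that case, use their
$O(\sigma)$ Lipschitz constant and the bound $|b\,\partial_bB|=O(\sigma^2)$.
Their margin is at least $-O(1+\sigma t)$, and the constant part is
outweighed by $c\Lambda$ from group 3.
\end{enumerate}
Since $\frac12t^2-O(\sigma t)\ge-O(\sigma^2)$, we conclude that
$\mar\hat G\ge\frac12b_-^2-O(\delta)$.

If $u<m/4$, then $\mar\hat G\ge0$. Indeed, either $u-b<m/2$ and all four
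groups have nonnegative margin, or $b_->m/4$. The margin of $\psi$ is
nonnegative everywhere and equals 1 for $u\ge m/4$. This completes (iv).
\end{proof}

\section{Assembling the blocks}\label{sec:assemble}

Number the queries $t=0,\dots,N-1$, where $N=2^H\le\kappa$. As in the
detection procedure of \cite{KV}, we group them into blocks of all dyadic
sizes at once. The blocks are the sets $I=\{j2^p,\dots,(j+1)2^p-1\}$
contained in $\{0,\dots,N-1\}$. Each has size $n=|I|$, parameters
$k_I,\sigma_I$ satisfying \eqref{param}, and its own orthonormal
coordinates $u_I,\w_I,b_I$. The method will be allowed to descend by
$\delta$ in each half of a block, and the block's rise will take back
$\delta$ of the total.

We use a standard fact about the Moreau envelope. Let $F$ be finite and
$M$-semiconvex, and let $\tau=1/(2M)$. Then the minimum
\begin{equation}\label{moreau}
f(\x)=\min_\p\ F(\p)+\frac{\|\x-\p\|^2}{2\tau}
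\end{equation}
is attained at a unique point $\p=P_F(\x)$, characterized by
$(\x-\p)/\tau\in\partial F(\p)$. The map $P_F$ is 2-Lipschitz and
$\nabla f(\x)=(\x-\p)/\tau$. In particular, $\nabla f$ is
$(3/\tau)$-Lipschitz.

\begin{lemma}\label{lem:assemble}
There are absolute constants $c_0>0$ and $L\ge1$ with the following
property. Suppose $\sum_I\sigma_I^{-2}\le c_0\kappa$. Then the first $N$
queries of any deterministic method, in a dimension $O(N(H+1))$, can be
answered so that for some admissible $f$ with parameters $(L,L/\kappa,4)$:
\begin{enumerate}[(i)]
\item every query has $v_f>2$, and every reported gradient is exact;
\item values are reported with error $O((H+1)\max_Ik_I\sigma_I^2)$;
\item differences $f(\x)-f(\x')$ are reported with error
$O((H+1)\bar\sigma\|\x-\x'\|)$, where $\bar\sigma$ is the largest $\sigma_I$
with $k_I\ge1$, or $0$ if there is none.
\end{enumerate}
\end{lemma}

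\begin{proof}
Let $\lambda_t$ equal $4$ minus $\delta$ times the number of ones in the
binary expansion of $t$. For a block $I$, put $\lambda_I=\lambda_{\min I}$
and
$$R_I(\x)=\lambda_I-\sigma_Iu_I.$$
Each function below is a maximum of sums of terms $R_I$, $\psi_I$, $G_I$,
$\hat G_I$ and convex quadratics, with boundedly many terms per block.
Different blocks use orthogonal coordinates, so all these functions are
$M$-semiconvex for one absolute constant $M\ge2$. Put $\tau=1/(2M)$,
$L=3/\tau$, $\mu=2L/\kappa$ and $c_0=1/(146L)$.

{\em The answers.} We release $u_I$ at time $\min I$, the $q$th coordinate
of $\w_I$ at time $\min I+q-1$, and $b_I$ at time $\max I+1$. When a
coordinate is released at time $t$, we choose its unit vector orthogonal to
all vectors chosen before and to all queries up to and including $\x^t$.
(Time $N$ follows the last query.) Dimension $O(N(H+1))$ leaves room for
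this. Let $X_t$ be the span of $\x^t$ and the vectors released by time $t$.
All later coordinates vanish on $X_t$, however they are chosen.

We maintain a function $V$, initially $-\infty$. On receiving $\x^t$ we
take the following steps.
\begin{enumerate}
\item Replace $V$ by
$\max\{V+\sum_{\min I=t}\psi_I,\ \max_{I\ni t}R_I\}$.
\item With the current $G_I$ and $\bxi_I$, put
$F_t=V+\sum_{I\ni t}G_I+\mu\|\cdot\|^2$ and $\bxi^t=\sum_{I\ni t}\bxi_I$.
Find $\p^t\in X_t$ such that
\begin{equation}\label{incl}
\g^t:=(\x^t-\p^t)/\tau\in\partial F_t(\p^t)+\bxi^t(\p^t).
\end{equation}
For $j\le t$, let $f_{t,j}=F_t(\p^j)+\|\x^j-\p^j\|^2/(2\tau)$. Report the
gradient $\g^t$, and either the value $f_{t,t}$ or the differences
$f_{t,t}-f_{t,j}$.
\item Give each block $I\ni t$ its coordinates of $\p^t$, and apply its
selection rule.
\item Add $\hat G_I$ to $V$ for each block ending at $t$, smaller blocks
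first.
\end{enumerate}

To solve \eqref{incl}, restrict $F_t$ to $X_t$. The map
$\p\mapsto P_{F_t|X_t}(\x^t-\tau\bxi^t(\p))$ is a contraction of $X_t$. Its
fixed point $\p^t$ satisfies the projection of \eqref{incl} onto $X_t$.

Let $w_q$ be the coordinate of $\w_I$ just released, for a block $I\ni t$.
It vanishes at $\x^t$. If it is positive at $\p^t$, the corresponding
component of any subgradient of $F_t$ is at least $-O(s_I+\sigma_I)$. So
$w_q\le O(s_I+\sigma_I)\le D_I/2$ at $\p^t$, which is \eqref{order}. It
follows that $\partial_i\Gamma_I=0$ there for $i>q$. Together with the span
property in Lemma~\ref{lem:hide}(iii), this shows that
$\partial F_t(\p^t)\subset X_t$. Hence \eqref{incl} holds in full. The same
argument applied to $u_I$ gives
\begin{equation}\label{leaf}
u_I(\p^t)\le O(1)\le m_I\qquad\text{for }I=\{t\}.
\end{equation}

{\em The values stay high.} After step 1 at time $j$, the number $V(\p^j)$
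never decreases. This is because every $\psi_I$ added later vanishes at
$\p^j$, and every $\hat G_I$ added later is evaluated there at $b_I=0$. We
claim that once $\hat G_I$ has been added,
\begin{equation}\label{high}
V(\p^j)\ge\lambda_I-\delta\qquad\text{for all }j\in I.
\end{equation}
If $u_I(\p^j)\le m_I$, this follows from $V(\p^j)\ge R_I(\p^j)$. Otherwise
$|I|>1$ by \eqref{leaf}, and $j$ lies in a half $I'$ of $I$ with
$\lambda_{I'}\ge\lambda_I-\delta$. By induction on the size of the block,
$V(\p^j)\ge\lambda_I-2\delta$ before the addition. The addition contributes
at least $\rho_I=\delta$, which proves the claim.

{\em The answers stay consistent.} We show that step 1 at time $t$ does not
change $V(\p^j)$ for $j<t$. The new terms $\psi_I$ vanish at $\p^j$, as do
their gradients. A block $I\ni t$ that began earlier already has
$R_I(\p^j)\le V(\p^j)$, from step 1 at time $t-1$. A block beginning at $t$
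has $R_I(\p^j)=\lambda_t$. Now the smallest block containing $j$ and $t$
has $j$ in its first half $I'$ and $t$ in its second. So
$\lambda_t\le\lambda_{I'}-\delta\le V(\p^j)$ by \eqref{high}.

By \eqref{touch} and Lemma~\ref{lem:block}(ii) and (iii), the inclusion
\eqref{incl} at each $\p^j$ therefore survives all later steps. At the end
no field remains, and the final $V$ satisfies
$\g^j\in\partial(V+\mu\|\cdot\|^2)(\p^j)$. Also $V(\p^j)\ge4-\delta$, by
\eqref{high} for the largest block.

{\em The function is admissible.} Let $\x^*$ be the sum of the centers of
all blocks. Then $\mu\|\x^*\|^2\le1$ by Lemma~\ref{lem:block}(iv) and the
choice of $c_0$. The final $V$ is the maximum, over all $t$ and all blocks
$I'\ni t$, of
$$R_{I'}+\sum_{I\ni t}\hat G_I+\sum_{\min I>t}(\hat G_I+\psi_I).$$
The margin of $R_{I'}$ is $6-\lambda_{I'}\ge2$. Hence
$\mar V\ge2-O((H+1)\delta)\ge1$. The margin of $\mu\|\x\|^2$ is
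$\mu\|\x-\x^*\|^2-\mu\|\x^*\|^2\ge-1$. So
$$F(\x)=\max\left\{V(\x)+\mu\|\x\|^2,\ \frac\mu2\|\x-\x^*\|^2\right\}$$
has nonnegative margin everywhere. At $\x^*$ this forces $F(\x^*)=0$.

Define $f$ by \eqref{moreau}. Then $f(\x^*)=0$ and $f(\bz)\le F(\bz)=4$.
Since $\mu\tau\le1$, we have $f(\x)\ge\frac\mu4\|\x-\x^*\|^2$, which is (c)
with $l=L/\kappa$. With $\p=P_F(\x)$,
$$\langle\nabla f(\x),\x-\x^*\rangle-f(\x)\ge
\mar F(\p)+\frac{\|\x-\p\|^2}{2\tau}\ge0,$$
which is (b). Thus $f$ is admissible.

{\em The errors.} At $\p^j$ the first term of $F$ is the larger, because
the second is at most $\mu\|\p^j\|^2+1$. So $\g^j\in\partial F(\p^j)$, that
is, $\p^j=P_F(\x^j)$. Hence $\nabla f(\x^j)=\g^j$ and
$f(\x^j)\ge4-\delta>2$, proving (i).

For $j\le t$, the only changes to the value at $\p^j$ after step 2 at time
$t$ come from the functions $E_i,E_*$ still to be created by the $H+1$
blocks containing $t$. If $e_t$ is their sum, then
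$f(\x^j)-f_{t,j}=e_t(\p^j)$. Now (ii) and (iii) follow from
Lemma~\ref{lem:block}(i) and the inequality
$\|\p^t-\p^j\|\le2\|\x^t-\x^j\|$.
\end{proof}

It remains to choose the capacities.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $\kappa\ge2$ and
$0\le\eta\le1$,
\begin{align*}
\Nv(\kappa,\eta)&\ge\frac c{\ln^8\kappa}\max\left\{\sqrt\kappa,\
\min\{\sqrt\eta\,\kappa,\ \kappa^{3/5}\},\ \eta\kappa\right\},\\
\Nd(\kappa,\eta)&\ge\frac c{\ln^8\kappa}\max\left\{\sqrt\kappa,\
\eta\kappa\right\}.
\end{align*}
\end{theorem}

\begin{proof}
Let $A$ be one of the terms in either maximum, and let $N$ be the largest
power of two not exceeding $A/(6\Lambda^8)$. If there is none, the bound is
trivial. In each case we choose parameters satisfying \eqref{param} with
\begin{equation}\label{cost}
\sigma_I^{-2}\le\Lambda^7|I|\,Q,\qquad\text{where }\ \Lambda^8NQ\le\kappa.
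\end{equation}
Then $\sum_I\sigma_I^{-2}\le\Lambda^7(H+1)NQ\le c_0\kappa$, so
Lemma~\ref{lem:assemble} applies. It shows that $N$ queries do not suffice,
provided its errors are within those allowed to the oracle.

For $A=\sqrt\kappa$, take $k=0$ and $\sigma^{-2}=\Lambda^7n^2$ in every block
of size $n$. There are no errors, and \eqref{cost} holds with $Q=N$.

For the other two bounds on $\Nv$, take
$$\sigma^{-2}=\Lambda^7\left(k/\eta+nK+nk\sqrt K\right).$$
The error in values is then $O((H+1)\eta\Lambda^{-7})\le\eta$. For
$A=\eta\kappa$, let $k=n+1$. Then $K=0$ and \eqref{cost} holds with
$Q=2/\eta$.

For $A=\min\{\sqrt\eta\,\kappa,\kappa^{3/5}\}$, let
$$k=\left\lfloor\min\{n\sqrt\eta,\ n^{1/3}\}\right\rfloor.$$
If $k=0$, then $n<\eta^{-1/2}$ and $nK=n^2\le n\eta^{-1/2}$. If $k\ge1$,
then
$$k/\eta\le n\eta^{-1/2},\qquad nK\le2n\max\{\eta^{-1/2},n^{2/3}\},\qquad
nk\sqrt K\le n^{5/3}.$$
So \eqref{cost} holds with $Q=3(\eta^{-1/2}+N^{2/3})$.

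Finally, consider $A=\eta\kappa$ for the difference oracle. For
$n\le1/\eta$, take $k=0$ and $\sigma^{-2}=\Lambda^7n^2$. For $n>1/\eta$,
take $k=n+1$ and $\sigma^{-2}=2\Lambda^7n/\eta$. Then \eqref{cost} holds with
$Q=2/\eta$. Also $\bar\sigma\le\eta\Lambda^{-7/2}$, so the error in a
difference is at most $\eta\|\x-\x'\|$.
\end{proof}

\section{Remarks on computational divided differences}\label{sec:divdiff}

Theorems~\ref{thm:upper} and \ref{thm:lower} give \eqref{mainval} and
\eqref{maindiff}. In particular, let $\eta=\kappa^{-p}$ with $p\ge0$ fixed,
and let $\kappa\to\infty$. Then
$$\Nv=\kappa^{1/2+o(1)}\iff p\ge1,\qquad
\Nd=\kappa^{1/2+o(1)}\iff p\ge1/2.$$
To leading order, acceleration needs $\log_2\kappa$ correct bits of the
residual when values are subtracted. It needs $\frac12\log_2\kappa$ correct
bits of the slope when differences are computed directly.

The contrast is larger when the errors are fixed and the residual $v$
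shrinks. Suppose $f$ is evaluated with absolute error $\Delta$, so that
$\eta=\Delta/v$. Up to logarithms, the residual can be halved at the
accelerated rate exactly as long as
$$v\gtrsim\kappa\Delta.$$
Acceleration is thus lost while the residual is still far above the noise.
Suppose instead that $f(\y)-f(\x)$ is computed with error
$\Delta'\|\y-\x\|$, which is the form of accuracy that computational divided
differences aim for \cite{RR,V}. The condition becomes
$$v\gtrsim\Delta'^2/l.$$
This threshold is quadratic in the error. It is also the residual at which
the gradient itself may be as small as $\Delta'$.

Hager and Zhang \cite{HZ} deal with cancellation differently, replacing the
decrease test in the line search by a test on directional derivatives.
Theorem~\ref{thm:lower} covers every deterministic remedy of that kind,
including numerical integration of gradients, because it allows exact
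gradients at arbitrary points. It also covers methods that know the optimal
value, which is 0 in our construction.

\section{Conclusion}

We have found, up to logarithms, the precision of function values and of
divided differences at which deterministic acceleration becomes possible
for smooth star-convex functions with quadratic growth. For divided
differences the complexity is determined at every precision. For values it
is determined for $\eta\le\kappa^{-4/5}$ and for $\eta$ of constant order.
The results give a worst-case justification for the recommendation of
Karimi and Vavasis, which rested on their computational experience.

Our two bounds on $\Nv$ do not meet when $\kappa^{-4/5}\ll\eta\ll1$, and we
do not know the true order there. The construction is limited by the
requirement $D\gtrsim k\sigma$, which keeps the links of the chain far
enough apart for their hidden slopes to be handled separately. We have
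also not tried to optimize the logarithmic factors.

Finally, the hard functions are high-dimensional, the errors are
adversarial, and the gradients are exact. It would be useful to know the
joint dependence on errors in values and in gradients, and whether the
threshold $v\approx\kappa\Delta$ can be observed on problems arising in
practice.

\end{document}
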